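# Limits of Low-Rank Quantile Matrix Estimation via Least Squares Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Penalized matrix least squares approximation (PMLSA) fits each response separately and then seeks low-rank structure in the matrix of fitted coefficients. We determine what this reduction costs in quantile regression with $n$ observations, $p$ predictors, and $q$ responses. The quantile level is fixed and rational, the errors are independent with densities that are positive and Lipschitz near the quantile, and we take the worst case over well-conditioned fixed designs with leverages $O(p/n)$. For $2\le p\le cn$, we construct two models whose coefficient matrices differ by a rank-one matrix with norm of order $p\sqrt q/n$, while the laws of their fits are within $3qe^{-cp^2/n}$ in total variation. When this distance is small, no penalty or tuning rule applied to the fits can recover the rank. For $2\le p\le cn^{2/3}$ and $p\log(nq)\le cn$, the best squared Frobenius error attainable from the fits at rank $r$ has order $r(p+q)/n+qp^2/n^2$. The lower bound holds even for identically distributed Gaussian errors, and PMLSA attains it. With the raw data the second term is absent. In this range, the approximation therefore preserves the optimal rate if and only if $p\min(p,q)=O(rn)$.

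***Index Terms*—** Least squares approximation, low-rank matrix estimate, minimax lower bound, multivariate quantile regression (QR), rank selection.

## I. Introduction

A low-rank coefficient matrix allows many regressions to share information. Consider

$$\mathbf Y=\mathbf XB+\mathbf E,\tag{1}$$

where $\mathbf X\in\mathbb R^{n\times p}$ has rows $\mathbf x_i^\top$, the matrix $B\in\mathbb R^{p\times q}$ has rank at most $r$, and each error $e_{ij}$ has $\tau$-quantile zero. With $\rho_\tau(u)=u\{\tau-\mathbf 1(u<0)\}$, nuclear-norm penalization [2], [3] leads to

$$\min_A\Big\{\frac1n\sum_{i,j}\rho_\tau(y_{ij}-\mathbf x_i^\top A_j)+\lambda\|A\|_*\Big\}.\tag{2}$$

Both terms are nonsmooth. Building on Wang and Leng [4], Chang *et al.* [1] proposed to compute the unpenalized fit $\hat B$ column by column and then solve

$$\hat B_\lambda=\arg\min_A\Big\{\frac12\big\|\hat\Sigma^{1/2}(\hat B-A)W\big\|_F^2+\lambda\|AW\|_*\Big\},\tag{3}$$

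where $\hat\Sigma=\mathbf X^\top\mathbf X/n$ and $W$ is a diagonal weight matrix. They called this PMLSA and stated a rank consistency theorem for a BIC-type choice of $\lambda$. Their growth condition allows $p,q=o(n)$, and they asked for an extension to larger dimensions.

For the squared loss, replacing $\mathbf Y$ by $\hat B$ changes the objective only by a constant. For the quantile loss it discards information. We measure that loss through lower bounds for *all* procedures based on $\hat B$, the design, and the weights. The bounds thus cover other penalties, other criteria, the two-step method of [1], and bias corrections computed from these inputs. Under the assumptions of Section II, with $\tau$ rational and $p\ge2$, the results are as follows.

1) For $p\le cn$, there is a design on which a singular value of order $p\sqrt q/n$ cannot be detected once $p^2/n\gg\log(2q)$. If $p=q\asymp n^a$ with $2/3<a<1$, this undetectable singular value tends to infinity.

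2) For $p\le cn^{2/3}$, there is a design on which every such procedure has, with probability bounded away from zero, worst-case squared error at least of order
$$\frac{r(p+q)}n+\frac{qp^2}{n^2},\tag{4}$$
even when the errors have a known Gaussian law.

3) If also $p\log(nq)\le cn$, suitably tuned PMLSA attains (4) on every admissible design, without logarithmic factors. A constrained version of (2) attains $r(p+q)/n$.

Section II gives the model and the design behind the lower bounds, which are proved in Section III. Section IV contains the matching upper bounds. Section V discusses earlier work and implementation, and Section VI concludes.

## II. Estimation From the Unpenalized Fits

### A. Models

Fix $\tau\in(0,1)$ and a constant $L$ that is sufficiently large in terms of $\tau$. Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $\tau$ and $L$. We write $\|\cdot\|$ for the Euclidean and operator norms.

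*Assumption 1:* The design is fixed, the eigenvalues of $\hat\Sigma$ lie in $[1/L,L]$, and $\max_i\|\mathbf x_i\|^2\le Lp$.

*Assumption 2:* The $e_{ij}$ are independent and have densities. Their distribution functions satisfy $F_{ij}(0)=\tau$ and $F_{ij}'(0)=g_j\in[1/L,L]$, and $F'_{ij}$ is $L$-Lipschitz on $[-1/L,1/L]$.

Because $g_j$ does not depend on $i$, the usual asymptotic precision matrix of $\sqrt n\hat B_j$ is $f_j\hat\Sigma$, with $f_j=g_j^2/\{\tau(1-\tau)\}$. This is the proportionality on which PMLSA rests, and its ideal weights are $W=\mathrm{diag}(f_j^{1/2})$.

Let $\hat B_j$ be the lexicographically smallest minimizer of $\sum_i\rho_\tau(y_{ij}-\mathbf x_i^\top b)$. A *summary procedure* is any measurable, possibly randomized, function of
$$\mathcal S=(\mathbf X,\hat B,f_1,\dots,f_q).$$
The estimated weights of [1] are treated in Remark 2.

### B. A Design With Hidden Tie-Breaking

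Bias alone does not conceal a coefficient. In a one-way layout, the probability that a given order statistic falls below the true quantile is a known binomial probability, so the law of the fit determines the truth. We instead conceal *which* order statistic has been reported.

Let $\tau$ be rational and $2\le p\le cn$. Let $m$ be the largest integer not exceeding $n/(2p)$ for which $k=\tau m$ is an integer. For small $c$, the number $m$ is as large as we need and $m\ge n/(3p)$. Put $d=\lceil p/2\rceil$ and $d'=\lfloor p/2\rfloor$, and let $\mathbf u_l$ denote a coordinate vector. For a small $\gamma>0$, define $\mathbf X=\sqrt{n/m}\,\mathbf X_0$, where $\mathbf X_0$ has the following rows in $\mathbb R^d\times\mathbb R^{d'}$.

1) For each $l\le d$, a *tied cell* consists of $m$ rows $(\mathbf u_l,0)$.

2) For each $l\le d'$, a *voting cell* consists of $2m+1$ rows $(\gamma s_i\mathbf 1_d,\mathbf u_l)$. Here $s_i=1$ for $m$ rows, $s_i=-1$ for $m$ rows, and $s_i=0$ for one row.

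These cells use at most $2pm\le n$ rows, and the remaining rows are zero. As $\gamma\to0$, we have $\hat\Sigma\to\mathrm{diag}(I_d,(2+1/m)I_{d'})$. Also $\|\mathbf x_i\|^2\le3p(1+\gamma^2d)$, so Assumption 1 holds for small $\gamma$.

Consider one response, and write $\beta=\sqrt{n/m}\,B_j$ and $\hat\beta=\sqrt{n/m}\,\hat B_j$. Let $T^-,T^+\in\mathbb R^d$ collect the $k$th and $(k+1)$th smallest errors of the tied cells. Let $M\in\mathbb R^{d'}$ collect the $(2k+1)$th smallest errors of the voting cells. For a voting row, set $\alpha_i=1$, $\tau$, or $0$ according as the rank of its error within its cell is below, equal to, or above $2k+1$. The *vote* is
$$V=-\sum_i s_i\alpha_i.$$

*Lemma 1:* Fix the error densities and $\eta>0$. For all sufficiently small $\gamma$, every $\beta$, and every Borel set $\mathcal B$,

$$\mathbb P(\hat\beta-\beta\in\mathcal B)\ge\mathbb P\{(T^+,M)\in\mathcal B,V>0\}+\mathbb P\{(T^-,M)\in\mathcal B,V<0\}-\eta.\tag{5}$$

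*Proof:* By equivariance, take $\beta=0$. A point is optimal if $\sum_i(\tau-\alpha_i)\mathbf x_i=0$ for multipliers that equal $1$ at negative residuals, equal $0$ at positive residuals, and lie in $[0,1]$ at zero residuals. Suppose that $p$ linearly independent rows have zero residuals and multipliers in $(0,1)$. Then every directional derivative is positive, so the optimum is unique.

Compute $M^\pm$ and $V^\pm$ as above from the shifted voting errors $e_i-\gamma s_i\mathbf 1_d^\top T^\pm$. At $(T^\pm,M^\pm)$, the last $d'$ optimality equations hold because $(2m+1)\tau=2k+\tau$.

Let $\alpha$ be the multiplier of the zero residual in a tied cell. Since $\sum_i s_i=0$, the equation for that cell is $\alpha=\gamma V^+$ at $(T^+,M^+)$ and $\alpha=1+\gamma V^-$ at $(T^-,M^-)$. If $\gamma n<1$, the first point is therefore the unique optimum on $\{V^+>0\}$, and the second is the unique optimum on $\{V^-<0\}$. In particular, these events are almost surely disjoint.

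Translation is continuous in $L^1$. Conditioning on the tied errors and using dominated convergence shows that each shifted error vector converges in total variation to the original as $\gamma\to0$. This gives (5). □

One sign thus moves all $d$ tied coefficients together, each by about $1/m$.

## III. Lower Bounds for Summary Procedures

### A. Rank Selection

We first choose error laws for which this movement is exactly a translation.

*Lemma 2:* For large $m$, there are $\delta\asymp1/m$ and distribution functions $F_0,F_1$ satisfying Assumption 2 with $g_j=1$ and having the following property. The $(k+1)$th order statistic of $m$ draws from $F_0$ has the same law as $\delta$ plus the $k$th order statistic of $m$ draws from $F_1$.

*Proof:* Let $G_-$ and $G_+$ be the distribution functions of the $k$th and $(k+1)$th uniform order statistics. Then $G_-'(u)=k\binom mk u^{k-1}(1-u)^{m-k}$, and

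$$G_-(u)-G_+(u)=\frac uk G_-'(u),\qquad \frac{G_+'(u)}{G_-'(u)}=\frac{(1-\tau)u}{\tau(1-u)}.\tag{6}$$

Put $\varphi=G_-^{-1}\circ G_+$. The main task is to bound $\varphi''$ near $\tau$ uniformly in $m$. The function
$$A(u)=-(\log G_-')'(u)=\frac{m-k}{1-u}-\frac{k-1}u$$
is increasing. Near $\tau$, it satisfies $|A(u)|\le C(m|u-\tau|+1)$ and $|A'|\le Cm$.

Hence there is a constant $a>0$ such that, for large $m$ and $|u-\tau|\le2a$, the ratio $G_-'(\cdot)/G_-'(u)$ lies in $[1/2,2]$ on $[u-2/k,u]$. By (6), $\int_{\varphi(u)}^uG_-'=uG_-'(u)/k$. Thus

$$\frac u{2k}\le u-\varphi(u)\le\frac{2u}k,\qquad |u-\tau|\le2a.\tag{7}$$

Let $w=\log\varphi'=\log G_+'-\log G_-'(\varphi)$. Differentiating gives

$$w'=A(\varphi)(e^w-1)+\Big\{\frac1{u(1-u)}+A(\varphi)-A(u)\Big\}.\tag{8}$$

By (7), the term in braces is bounded in absolute value by a constant $C_0$ on $|u-\tau|\le2a$.

Suppose that $|A(\varphi)(e^w-1)|>C_0+1$ at some $u_0$ with $|u_0-\tau|\le a$. Move from $u_0$ to the right if $A(\varphi(u_0))>0$, and to the left otherwise. Along this direction $|A(\varphi)|$ increases. While the supposed inequality holds, (8) shows that $w$ keeps its sign and $|w|$ increases at rate at least one. The inequality therefore persists over a distance $a$. Over that distance, $\varphi(u)-u$ changes by at least $\int_0^a(1-e^{-s})\,ds$, which contradicts (7) for large $m$. Consequently $|w'|\le2C_0+1$ on $|u-\tau|\le a$.

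Let $u_*=\varphi^{-1}(\tau)$, so that $u_*-\tau\asymp1/m$ by (7). Since $G_+'(\tau)=G_-'(\tau)$ and $(\log G_+')'=O(1)$ on $[\tau,u_*]$,
$$w(u_*)=\log G_+'(u_*)-\log G_+'(\tau)=O(1/m).$$
It follows that $\varphi'$ and $\varphi''$ are bounded on $|u-\tau|\le a$. It also follows that the solution $\zeta$ of $1+2\zeta(u_*-\tau)=\varphi'(u_*)^{-2}$ is bounded.

Choose $F_0$ with a continuous positive density and with $F_0(t)=\tau+t+\zeta t^2/2$ on a fixed neighborhood of zero. Set
$$\delta=F_0^{-1}(u_*),\qquad F_1(t)=\varphi(F_0(t+\delta)).$$
Then $\delta\asymp1/m$ and $F_1(0)=\tau$. The identity $(F_0')^2=1+2\zeta(F_0-\tau)$ gives $F_1'(0)=1$. Both second derivatives are bounded on a fixed neighborhood of zero, with constants depending only on $\tau$. Finally, $G_-(F_1(t-\delta))=G_+(F_0(t))$ for all $t$. □

Next we control the vote. Fix distribution functions $H_+\le H_-$ that have densities and satisfy $H_\pm(t)=\tau+t\mp t^2$ for $|t|\le c_0$, where $c_0>0$ is small.

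*Lemma 3:* Give the voting rows with $s_i=\pm1$ the law $H_\pm$, and those with $s_i=0$ the law $H_+$. For large $m$, we have $\mathbb P(V\le0)\le e^{-cp^2/n}$.

*Proof:* Take rows $i,i'$ of one cell with $s_i=1$ and $s_{i'}=-1$, and let $l\in\{2k,2k+1\}$. Write $O_i$ for the $l$th smallest error in the cell after $e_i$ is deleted. Since $H_+\le H_-$, the variable $O_{i'}$ is stochastically larger than $O_i$. Therefore
$$\begin{aligned}\mathbb P(\text{rank of }e_{i'}\le l)-\mathbb P(\text{rank of }e_i\le l)&=\mathbb EH_-(O_{i'})-\mathbb EH_+(O_i)\\&\ge\mathbb E(H_--H_+)(O_i)\\&\ge\frac2m\,\mathbb P(m^{-1/2}<O_i\le c_0).\end{aligned}$$
The number of remaining errors below $m^{-1/2}$ has mean $2k+O(\sqrt m)$ and variance of order $m$. The central limit theorem gives $\mathbb P(O_i>m^{-1/2})\ge c$, while $\mathbb P(O_i>c_0)\to0$. The displayed difference is thus at least $c/m$.

Each $\alpha_i$ is a convex combination of the two rank indicators, with weights $1-\tau$ and $\tau$. Summing over $md'$ pairs gives $\mathbb EV\ge cd'$. Changing one error changes $V$ by at most $2$. The bounded differences inequality [6] now gives $\mathbb P(V\le0)\le e^{-cd'/m}$, and $d'/m\asymp p^2/n$. □

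*Theorem 1:* Let $\tau$ be rational and $2\le p\le cn$. There are a design satisfying Assumption 1, a vector $b$ with $\|b\|\asymp p/n$, and two error laws satisfying Assumption 2 such that the following holds for every $B$. If $P_0$ is the law of $\mathcal S$ under $B$ and the first error law, and $P_1$ is its law under $B+b\mathbf 1_q^\top$ and the second, then
$$\mathrm{TV}(P_0,P_1)\le3qe^{-cp^2/n}.$$
In particular, for $1\le r\le\min(p,q)$, there are models of ranks $r-1$ and $r$, with all nonzero singular values at least $cp\sqrt q/n$, for which every summary procedure $\hat r$ satisfies
$$P_0(\hat r\ne r-1)+P_1(\hat r\ne r)\ge1-3qe^{-cp^2/n}.$$

*Proof:* Under the first law, use $F_0$ in the tied cells and the assignment of Lemma 3 in the voting cells. Under the second, use $F_1$ in the tied cells and interchange the laws of the rows with $s_i=1$ and $s_i=-1$. Give the zero rows the law $H_+$ in both cases. All $g_j$ equal one.

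The interchange permutes rows within voting cells, so it turns the law of $(M,V)$ into that of $(M,-V)$. By Lemma 2, the law $\mu$ of $(T^+,M)$ in the first model equals the law of $(T^-+\delta\mathbf 1_d,M)$ in the second.

Use the coefficient $\beta$ in the first model and $\beta+(\delta\mathbf 1_d,0)$ in the second. By Lemmas 1 and 3, the law of $\hat\beta-\beta$ is within $e^{-cp^2/n}+\eta$ of $\mu$ in both. Take $\eta=e^{-cp^2/n}/2$ and sum over the $q$ independent columns. In the original units,
$$b=\sqrt{m/n}\,(\delta\mathbf 1_d,0),\qquad\|b\|^2=md\delta^2/n\asymp p^2/n^2.$$

For the last assertion, take $B$ of rank $r-1$ with large nonzero singular values, $B^\top b=0$, and $B\mathbf 1_q=0$. □

*Remark 1:* For $B=0$, the raw data separate these two models easily. The tied cells contain a number of responses of order $nq$, and the probability that one is negative differs between the models by order $p/n$. Counting negative responses gives a consistent test whenever $qp^2/n\to\infty$.

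### B. Estimation Error

Theorem 1 uses unknown error laws that vary across rows. For estimation, neither feature is needed.

*Theorem 2:* Let $\tau$ be rational, $2\le p\le cn^{2/3}$, and $1\le r\le\min(p,q)$. Let the errors be independent Gaussian variables with variance one and $\tau$-quantile zero. There is a design satisfying Assumption 1 on which every summary procedure $\tilde B$ obeys
$$\sup_{\mathrm{rank}(B)\le r}\mathbb P\Big\{\|\tilde B-B\|_F^2\ge c\Big(\frac{r(p+q)}n+\frac{qp^2}{n^2}\Big)\Big\}\ge\frac1{32}.$$
With the first term alone, the bound holds for all estimators based on $(\mathbf X,\mathbf Y)$.

*Proof:* Use the design of Section II-B. It suffices to prove the bound for each term separately.

*Step 1 (Approximate translation):* Let $F$ be the error distribution function, and let $e^{-U_\pm}$ be the density of a coordinate of $T^\pm$. Up to additive constants,
$$U_-=-(k-1)\log F-(m-k)\log(1-F)-\log F',\qquad U_+=U_--\log\frac F{1-F}.$$
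We use standard properties of Mills' ratio. The functions $-\log F$ and $-\log(1-F)$ are convex with bounded second and third derivatives, and the sum of their second derivatives is bounded away from zero. Hence $U_\pm''\asymp m$ and $|U_-'''|\le Cm$ on $\mathbb R$, and $\chi=F'/\{F(1-F)\}$ is Lipschitz.

Let $t_\pm$ minimize $U_\pm$, and now put $\delta=t_+-t_-$. Since $U_+'(0)=O(1)$, we have $t_+=O(1/m)$. Then $U_-'(t_+)=\chi(t_+)\asymp1$ gives $\delta\asymp1/m$. The function $U_+'(t)-U_-'(t-\delta)$ vanishes at $t_+$, and its derivative $U_-''(t)-U_-''(t-\delta)-\chi'(t)$ is bounded. Integration by parts gives
$$1=\mathbb E\{(T_1^+-t_+)U_+'(T_1^+)\}\ge cm\,\mathbb E(T_1^+-t_+)^2.$$

The Bakry–Émery inequality [7] states that, relative to a density $e^{-U}$ with $U''\ge\kappa>0$, Kullback–Leibler divergence is at most $1/(2\kappa)$ times the relative Fisher information. Thus
$$\mathrm{KL}(T_1^+\,\|\,T_1^-+\delta)\le\frac Cm\,\mathbb E\{U_+'(T_1^+)-U_-'(T_1^+-\delta)\}^2\le\frac C{m^2}.$$
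Since $d/m^2\le Cp^3/n^2$ is small, Pinsker's inequality gives $\mathrm{TV}(T^+,T^-+\delta\mathbf 1_d)\le1/2$.

*Step 2 (One column):* The vote is symmetric. It depends only on ranks within voting cells, so it is independent of $(T^-,T^+,M)$. In one voting cell, the number of rows with $s_i=1$ among the lowest $2k$ is hypergeometric, with atoms $O(m^{-1/2})$. Given the other cells, $V=0$ confines this number to a bounded number of values. Hence $\mathbb P(V>0)=\mathbb P(V<0)\ge1/3$ for large $m$.

Apply (5) with $\eta=1/48$, keeping its first term for $\beta=0$ and its second for $\beta=(\delta\mathbf 1_d,0)$. Every test between these values based on $\hat\beta$ has error probabilities summing to at least $\frac13\cdot\frac12-2\eta=\frac18$.

*Step 3 (Assouad's argument [8]):* Let $b=\sqrt{m/n}\,(\delta\mathbf 1_d,0)$. Choose each column of $B$ independently and uniformly from $\{0,b\}$, so that $\mathrm{rank}(B)\le1$. Round each column of $\tilde B$ to the nearer of these points. By independence of the columns and Step 2, the expected number of mistakes is at least $q/16$. There are thus at least $q/32$ mistakes with probability at least $1/32$. Each contributes at least $\|b\|^2/4\asymp p^2/n^2$ to the squared error.

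For the first term, let $r\max(p,q)$ entries filling $r$ rows or $r$ columns range over $\{0,(Ln)^{-1/2}\}$, and set the other entries to zero. Changing one entry changes the law of $\mathbf Y$ by Kullback–Leibler divergence at most $1/2$. The same argument then applies entry by entry to the raw data. □

*Remark 2:* The weights in [1, eq. (24)] are computed from a spacing between residual order statistics of ranks $n\tau\pm O(\sqrt n)$. Adding these spacings to $\mathcal S$ changes only the constants in Theorems 1 and 2.

Indeed, at either optimum in Lemma 1, the nonzero rows have $p$ zero residuals and either $dk+2kd'$ or $d(k-1)+2kd'$ negative ones. Their total number times $\tau$ is $dk+2kd'+\tau d'$. By Hoeffding's inequality for the zero rows, the zero residuals cover all ranks within $cp$ of $n\tau$, except with probability $2e^{-cp^2/n}$. For $p^2\ge Cn$, the spacing is then zero in both models. For $p^2<Cn$, the first term dominates (4), and a bound $C'qe^{-cp^2/n}$ in Theorem 1 is trivial.

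## IV. Matching Upper Bounds

In this section, $\tau\in(0,1)$ is arbitrary, Assumptions 1 and 2 hold, and

$$p\le cn^{2/3},\qquad p\log(nq)\le cn\tag{9}$$

for a sufficiently small $c$.

We use two standard tools. Let $\omega_i$ be independent random signs. Let $\phi_i$ be independent random $\lambda_i$-Lipschitz functions vanishing at zero, $\mathcal T$ a bounded set, and $\Psi$ a nonnegative convex increasing function. Symmetrization and contraction [9, Lemma 6.3, Th. 4.12] give

$$\mathbb E\Psi\Big(\sup_{t\in\mathcal T}\Big|\sum_i\{\phi_i(t_i)-\mathbb E\phi_i(t_i)\}\Big|\Big)\le\mathbb E\Psi\Big(4\sup_{t\in\mathcal T}\Big|\sum_i\omega_i\lambda_it_i\Big|\Big).\tag{10}$$

Put $Z=\mathbf X(\mathbf X^\top\mathbf X)^{-1/2}$. For an $n\times l$ matrix $\Omega$ of independent signs, $1/4$-nets of the two unit spheres give

$$\mathbb Ee^{s\|Z^\top\Omega\|}\le9^{p+l}e^{2s^2},\qquad s>0.\tag{11}$$

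### A. Exponential Moments of One Fit

A regression quantile does not change when responses move without crossing the fitted hyperplane [5]. The next lemma turns this invariance into a change of measure.

*Lemma 4:* Let $e_1,\dots,e_n$ be independent, and let $t(e)\in\mathbb R^n$ be measurable. Suppose that $t(e')=t(e)$ whenever $\mathrm{sgn}(e_i'-t_i(e))=\mathrm{sgn}(e_i-t_i(e))$ for all $i$, where $\mathrm{sgn}(0)=0$. Let $\Lambda_i\ge0$ be bounded functions with $\mathbb E\Lambda_i(e_i)=1$. Put $\bar\Lambda_i=\Lambda_i(e_i)$ if $e_i=t_i$. Otherwise, let $\bar\Lambda_i$ be the average of $\Lambda_i$, under the law of $e_i$, over the open half-line with endpoint $t_i$ that contains $e_i$. Then $\mathbb E\prod_i\bar\Lambda_i=1$.

*Proof:* Fix a sign pattern and the coordinates $e_i$ at which it vanishes. The set of remaining coordinates that produce this pattern is a union of equally oriented orthants, and $t$ is constant on each. Any two such orthants intersect, so they have the same vertex and coincide. On this single orthant, $\prod_i\bar\Lambda_i$ is the average of $\prod_i\Lambda_i$. Integrate over the fixed coordinates and sum over the patterns. □

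*Proposition 1:* There is a constant $\epsilon>0$ with the following property. For each $j$, there is an event $\mathcal A_j$, determined by the $j$th column of $\mathbf E$, such that $\mathbb P(\mathcal A_j^c)\le1/(nq)$, $\max_i|\mathbf x_i^\top(\hat B_j-B_j)|\le\epsilon$ on $\mathcal A_j$, and

$$\mathbb E\big[\mathbf 1_{\mathcal A_j}e^{\sqrt n\,v^\top(\hat B_j-B_j)}\big]\le\exp\{C(\|v\|^2+1+p^2/n)\},\qquad v\in\mathbb R^p.\tag{12}$$

*Proof:* Drop the index $j$ and discard zero rows. The rows $z_i^\top$ of $Z$ satisfy $\sum_i z_iz_i^\top=I$ and $h_i:=\|z_i\|^2\le h:=L^2p/n$. Put $D=8/\{\tau(1-\tau)\}$. Take $\epsilon$ small enough that $F_i'$ is $L$-Lipschitz, $g/2\le F_i'\le2g$, and $|F_i-\tau|\le1/D$ on $[-2\epsilon,2\epsilon]$. The constants in Steps 1 and 2 do not depend on $\epsilon$, which is fixed in Step 3.

*Step 1 (A clipped problem):* Write $\bar t$ for the projection of $t$ onto $[-\epsilon,\epsilon]$, and define the convex function
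$$\ell_i(t)=\int_0^t\{\mathbf 1(e_i<\bar s)-\tau+g(s-\bar s)\}\,ds.$$
It equals $\rho_\tau(e_i-t)-\rho_\tau(e_i)$ for $|t|\le\epsilon$. Let $\theta$ minimize $\sum_i\ell_i(z_i^\top\theta)$, with ties broken lexicographically in $(\mathbf X^\top\mathbf X)^{-1/2}\theta$, and put $t_i=z_i^\top\theta$.

Being the lexicographically smallest minimizer of a convex function is a local property. This has two consequences. First, $\theta=(\mathbf X^\top\mathbf X)^{1/2}(\hat B_j-B_j)$ whenever $\max_i|t_i|<\epsilon$. Second, $(\bar t_i)$ satisfies the hypothesis of Lemma 4, because moving $e_i$ within the same side of $\bar t_i$ changes $\ell_i$ only by a constant near $t_i$.

We have $\mathbb E\ell_i(t)\ge gt^2/4$, and $\ell_i$ is a deterministic function plus a $1$-Lipschitz one. Let $x=\log(2nq)$. By (10) and (11), with probability at least $1-e^{-x}$, the objective differs from its mean by at most $CR\sqrt{p+x}$ on the ball of radius $R$. Choose $R^2=C(p+x)$ so that the objective is then positive on the boundary. By convexity, the event $\mathcal A=\{\|\theta\|\le R\}$ has probability at least $1-1/(2nq)$.

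Almost surely, optimality gives $\sum_i z_i\{\alpha_i-\tau+g(t_i-\bar t_i)\}=0$ for some $\alpha_i$ between $\mathbf 1(e_i<\bar t_i)$ and $\mathbf 1(e_i\le\bar t_i)$. Set $u_i=F_i(\bar t_i)$, $\xi_i=u_i-\alpha_i$, and $\nu_i=u_i-\tau-g\bar t_i$. Then

$$g\theta=\sum_i z_i(\xi_i-\nu_i),\qquad|\xi_i|\le1,\qquad|\nu_i|\le L\bar t_i^{\,2}.\tag{13}$$

*Step 2 (Change of measure):* Let $Q=\sum_i\bar t_i^{\,4}$. We claim that

$$\mathbb E\big[\mathbf 1_{\mathcal A}e^{v^\top\theta-Q}\big]\le\exp(C_1\|v\|^2+R^2h),\qquad v\in\mathbb R^p.\tag{14}$$

Put $a_i=2z_i^\top v/g$ and $I=\{i:|a_i|\le1/(2D)\}$. For $i\notin I$, take $\Lambda_i=1$ and note that $a_i\xi_i\le2Da_i^2$. For $i\in I$, define
$$\kappa_i(u)=D|a_i|(u-\tau)-a_i,\qquad w_i(u)=u(1-u)\kappa_i(u),\qquad\Lambda_i=1+w_i'\circ F_i.$$
Since $|w_i'|\le2D|a_i|\le1$ and $w_i(0)=w_i(1)=0$, Lemma 4 applies.

If $e_i\ne\bar t_i$, integration gives $\bar\Lambda_i=1-\kappa_i(u_i)\xi_i$. Moreover, $|\kappa_i(u_i)|\le2|a_i|$ and $Du_i(1-u_i)\ge7$, so $w_i'(u_i)\ge5|a_i|$. Hence $\bar\Lambda_i\ge1-\kappa_i(u_i)\xi_i$ also when $e_i=\bar t_i$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain
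$$a_i\xi_i\le\log\bar\Lambda_i+D|a_i|(u_i-\tau)\xi_i+4a_i^2,\qquad i\in I.$$

Let $\psi_i=\tau-\mathbf 1(e_i<0)$. Since $(u_i-\tau)\{\mathbf 1(e_i<0)-\alpha_i\}\le0$, we have
$$(u_i-\tau)\xi_i\le(u_i-\tau)\psi_i+C\bar t_i^{\,2}.$$
Combine these inequalities with (13) and $C\sum_i|a_i|\bar t_i^{\,2}\le2Q+C'\|a\|^2$. On $\mathcal A$, this yields
$$2(v^\top\theta-Q)\le\sum_i\log\bar\Lambda_i+D\,\Xi+C\|a\|^2,$$
where
$$\Xi=\sup_{\|b\|\le R}\sum_{i\in I}|a_i|\psi_i\big\{F_i\big(\overline{z_i^\top b}\big)-\tau\big\}.$$

The summands are centered, so (10) gives
$$\mathbb E\Xi\le CR\,\mathbb E\Big\|\sum_{i\in I}\omega_i|a_i|z_i\Big\|\le CR\sqrt h\,\|a\|.$$
Changing $e_i$ changes $\Xi$ by at most $|a_i|$. Hence $\mathbb Ee^{D\Xi}\le\exp(D\,\mathbb E\Xi+D^2\|a\|^2/8)$ by bounded differences. The Cauchy–Schwarz inequality, Lemma 4, and $\|a\|=2\|v\|/g$ now prove (14).

*Step 3 (Removing $Q$):* We average (14) over sparse random directions. Let $\eta_i$ be independent of each other and of the data, equal to $1$ and $-1$ with probability $hh_i$ each, and zero otherwise. Put $v(\eta)=\sqrt h\sum_i\eta_iz_i/h_i$.

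Fix the data and a constant $K\ge2$. Let $J=\{i:|t_i|\ge K\sqrt h\}$ and $Q_J=\sum_{i\in J}\bar t_i^{\,4}$. Put $\mu_i=4\bar t_i^{\,4}/|t_i|$ on $J$ and $\mu_i=0$ elsewhere. Define a second product law, with expectation $\mathbb E'$, under which $\eta_i=\mathrm{sgn}(t_i)$ with probability $\pi_i=\mu_ih_i/\sqrt h\le1$ and $\eta_i=0$ otherwise. Then
$$\mathbb E'v^\top\theta=4Q_J,\qquad\mathbb E'\|v\|^2\le\sum_i\mu_i^2+\sqrt h\sum_i\mu_i\le(16\epsilon^2+4/K)Q_J.$$

For $i\in J$ and $y_i=|t_i|/\sqrt h\ge K$, we have $\pi_i\le4\bar t_i^{\,4}/y_i$ and $\pi_i/(hh_i)\le4y_i^3$. Since $h\le1/2$, the divergence of the second law from the first satisfies
$$\mathrm{KL}\le\sum_{i\in J}\pi_i\log\frac{\pi_i}{hh_i}+4\sum_ihh_i\le\frac{4\log(4K^3)}KQ_J+4ph.$$

Fix $K$ large and $\epsilon$ small so that $C_1(16\epsilon^2+4/K)+4K^{-1}\log(4K^3)\le2$. The variational inequality $\log\mathbb E_\eta e^f\ge\mathbb E'f-\mathrm{KL}$ gives, on $\mathcal A$,
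$$\log\mathbb E_\eta e^{v^\top\theta-C_1\|v\|^2}\ge2Q_J-4ph\ge2Q-CR^2h.$$
The last step uses $Q-Q_J\le K^2h\sum_it_i^2\le K^2hR^2$. Exponentiate, multiply by $\mathbf 1_{\mathcal A}e^{-Q}$, and apply Fubini's theorem and (14). We find that $\mathbb E[\mathbf 1_{\mathcal A}e^Q]\le e^{CR^2h}$. Cauchy–Schwarz and (14) at $2v$ then give

$$\mathbb E\big[\mathbf 1_{\mathcal A}e^{v^\top\theta}\big]\le\exp(2C_1\|v\|^2+CR^2h).\tag{15}$$

*Step 4 (Removing the clipping):* Applying (15) to multiples of $\pm z_i$ gives
$$\mathbb P\big(\mathcal A,\ \max_i|t_i|\ge\epsilon\big)\le2n\exp\Big(CR^2h-\frac{\epsilon^2}{8C_1h}\Big)\le\frac1{2nq},$$
because (9) makes $ph^2$ and $h\log(2nq)$ sufficiently small. Take $\mathcal A_j=\mathcal A\cap\{\max_i|t_i|<\epsilon\}$. Since $R^2h\le C(1+p^2/n)$, inequality (12) follows from (15) and Assumption 1. □

### B. Error of PMLSA

*Theorem 3:* Suppose that Assumptions 1 and 2 and (9) hold, and that $\mathrm{rank}(B)\le r$. Let $W=\mathrm{diag}(\hat f_j^{1/2})$, with possibly data-dependent $\hat f_j\in[f_j/2,2f_j]$. With probability at least $1-n^{-1}-e^{-2(p+q)}$, every $\lambda\ge C\sqrt{(p+q)/n}$ satisfies
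$$\|\hat B_\lambda-B\|_F^2\le C\big(r\lambda^2+qp^2/n^2\big).$$
On the same event, the number of singular values of $\hat B$ above
$$t_n=C\big\{\sqrt{(p+q)/n}+p\sqrt q/n\big\}$$
equals $\mathrm{rank}(B)$, provided that all nonzero singular values of $B$ exceed $2t_n$.

*Proof:* Let $N=\hat B-B$. Multiply (12) over the independent columns and apply Chernoff's bound. For $\|\Gamma\|_F=1$,
$$\mathbb P\Big(\bigcap_j\mathcal A_j,\ \sqrt n\langle\Gamma,N\rangle>t\Big)\le\exp\{Cq(1+p^2/n)-ct^2\}.$$
The matrices of rank at most $l$ and unit Frobenius norm have a $1/4$-net of size at most $36^{(p+q+1)l}$ [11, Lemma 3.1]. A difference of two such matrices splits into two orthogonal matrices of rank at most $l$. Hence the supremum of $\langle\Gamma,N\rangle$ is at most twice its maximum on the net. A union bound gives, with the stated probability,

$$\sum_{i\le l}\sigma_i^2(N)\le C_2\Big\{\frac{l(p+q)}n+\frac{qp^2}{n^2}\Big\}\qquad\text{for all }l.\tag{16}$$

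The case $l=1$ and Weyl's inequality prove the rank assertion.

Write $N=N_1+N_2$, where $N_2$ contains the singular components with $\sigma_i^2>2C_2(p+q)/n$. Taking $l=\mathrm{rank}(N_2)$ in (16) gives $\|N_2\|_F^2\le2C_2qp^2/n^2$. For $\mathrm{rank}(A)\le r$, decomposability of the nuclear norm [12] gives

$$\|A\|_*-\|A+\Delta\|_*\le2\sqrt{2r}\,\|\Delta\|_F-\|\Delta\|_*.\tag{17}$$

Put $\Delta=(\hat B_\lambda-B)W$, and compare the objective (3) at $\hat B_\lambda$ and $B$. We obtain
$$\frac{\|\Delta\|_F^2}{2L}\le\big(\|\hat\Sigma N_1W\|-\lambda\big)\|\Delta\|_*+\big(\|\hat\Sigma N_2W\|_F+2\sqrt{2r}\,\lambda\big)\|\Delta\|_F.$$
The first term on the right is nonpositive, and the error bound follows. □

With $\lambda\asymp\sqrt{(p+q)/n}$, Theorems 2 and 3 match. If, in addition to (9), $p\min(p,q)\ge n$ and $p^2/n\ge C\log(2q)$, then $t_n\asymp p\sqrt q/n$ also matches Theorem 1.

### C. Error With the Raw Data

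*Theorem 4:* Suppose that Assumptions 1 and 2 and (9) hold, that $\mathrm{rank}(B)\le r$ with $r\ge1$, and that $\lambda\ge C\sqrt{(p+q)/n}$. Let $\check B$ solve (2) subject to $\max_{i,j}|\mathbf x_i^\top(A_j-\hat B_j)|\le\epsilon$, with $\epsilon$ from Proposition 1. Then $\|\check B-B\|_F^2\le Cr\lambda^2$ with probability at least $1-n^{-1}-e^{-2(p+q)}$.

*Proof:* On $\bigcap_j\mathcal A_j$, the matrix $B$ is feasible, and every feasible $B+\Delta$ has $\max_{i,j}|\mathbf x_i^\top\Delta_j|\le2\epsilon$. For such $\Delta$, the population loss increases by at least $a\|\Delta\|_F^2$, where $a=1/(4L^2)$.

Set $R=16r\lambda/a$. By (10) and (11), except with probability $e^{-2(p+q)}$, the loss increment differs from its mean by at most $CR\sqrt{(p+q)/n}\le\lambda R/2$ on $\{\|\Delta\|_*\le R\}$.

By convexity, every $B+\Delta$ on the segment from $B$ to $\check B$ is feasible and has objective no larger than that at $B$. If also $\|\Delta\|_*\le R$, then (17) gives
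$$\frac a2\|\Delta\|_F^2+\lambda\|\Delta\|_*\le\frac{\lambda R}2+\frac{4r\lambda^2}a=\frac{3\lambda R}4.$$
The segment therefore never reaches $\|\Delta\|_*=R$, and the inequality applies to $\check B-B$. □

## V. Discussion

### A. Related Work

In fixed dimension, least squares approximation retains the oracle property [4], and combining maximum likelihood estimates is asymptotically as efficient as pooling the data [14]. Liu and Ihler [15] gave a lower bound for arbitrary combinations of local maximum likelihood estimates. Their loss is a second-order effect in fixed dimension, whereas the loss here changes the rate and can destroy consistency.

For QR, the closest negative results known to us are those of Volgushev, Chao, and Cheng [16]. They showed that averaging regression quantiles fails when the subsamples are too small. Their lower bounds concern the averaged estimator and its spline projection, while Theorems 1 and 2 allow every function of the fits. Knight and Duan [17] proved upper bounds for nuclear-norm multitask regression from summary statistics. They use the squared loss, and their extra error comes from a proxy covariance matrix. Here the entire design is available.

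The quantity $p^2/n$ goes back to Huber's study of smooth M-estimators [18]. Regression quantiles in growing dimension are usually analyzed through Bahadur representations [19], [20]. The remainder has Euclidean norm of order $(p/n)^{3/4}$ already in a one-way layout. Bounding it column by column would thus give $q(p/n)^{3/2}$ in place of the sharp $q(p/n)^2$. Proposition 1 avoids that remainder. Within its proof, Lemma 4 builds on the invariance noted by Koenker and Bassett [5], and Step 3 uses the PAC-Bayesian averaging device [10].

The rate $r(p+q)/n$ is classical for least squares [11], [12]. Chao, Härdle, and Yuan [3] obtained it for (2) up to a logarithmic factor, under a growth condition. Theorem 4 uses the standard argument for Lipschitz losses (see also [13]) and supplies a benchmark under our assumptions.

### B. Implementation

For rational $\tau$ and dimensions satisfying (9), the results have three consequences.

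1) The ratio of the two terms in (4) has order $p\min(p,q)/(rn)$. When it is bounded, the approximation costs at most a constant factor in the worst-case error.

2) When this ratio diverges, changing the penalty or the criterion cannot repair the worst case. For $r=1$ and $p=q\asymp n^a$ with $1/2<a<2/3$, the optimal squared error has order $n^{3a-2}$ from the fits and $n^{a-1}$ from the raw data.

3) Removing the extra term requires further information from $\mathbf Y$, as in Theorem 4.

Our upper bounds use deterministic tuning parameters that depend on $\tau$ and $L$. They make no claim about the BIC-type criterion of [1].

## VI. Conclusion

We have determined the worst-case cost of replacing a multivariate quantile regression sample by its unpenalized fits. For rational $\tau$, under Assumptions 1 and 2 and (9), the cost is an additional squared error of order $qp^2/n^2$, and PMLSA is rate optimal among procedures that make this replacement. The obstruction to rank selection continues up to $p\le cn$ and can hide a diverging singular value.

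Two questions remain. The lower bounds use a design with near ties, so they do not determine the loss for Gaussian random designs. The optimal rate for $p\gg n^{2/3}$ is also open, since Theorem 1 provides only a lower bound there.
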